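# ON MEAN AND ALMOST SURE CONSISTENCY OF BETA PROCESS BAYES ESTIMATORS OF MEAN LIFE UNDER RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the posterior mean $\hat\mu_n$ of the mean life under a beta process prior with bounded parameter $c$. The lifetime distribution and the prior guess have finite means and unbounded supports, and follow-up is unbounded. For Dirichlet priors we characterize consistency in mean under every censoring law, and almost sure consistency under every censoring law. The two conditions are different, and neither requires continuity. For any beta process of this kind centered at the true distribution, $\hat\mu_n$ is unbiased and consistent in mean. It is almost surely consistent if $E[X\log X/\log\log X]$ is finite, and this condition is sharp at every continuous lifetime distribution. We also give an example in which $\hat\mu_n$ is unbiased and mean square consistent, while $\limsup\hat\mu_n=\infty$ almost surely.

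*Key words and phrases.* Beta process, Dirichlet process, censored data, mean life, reverse martingales, integral tests.

## 1. Introduction and Summary.

Consider i.i.d. positive lifetimes $X_1,X_2,\dots$ with distribution $F_0$, survival function $S_0$ and cumulative hazard function $A_0$. They are censored by an independent i.i.d. sequence $C_1,C_2,\dots$ with distribution $G$ on $[0,\infty]$. The data are $T_i=X_i\wedge C_i$ and $\delta_i=1_{\{X_i\le C_i\}}$, $i\le n$. Write
$$N(t)=\sum_{i\le n}\delta_i1_{\{T_i\le t\}},\quad Y(t)=\sum_{i\le n}1_{\{T_i\ge t\}},\quad Z=Y-\Delta N,\quad \tau_n=\max_{i\le n}T_i .$$
Under the beta process prior $Be(c,\alpha)$ of Hjort (1990), the posterior means of the cumulative hazard and survival functions are
$$\hat A_n(t)=\int_{[0,t]}\frac{c\,d\alpha+dN}{c+Y},\qquad \hat S_n(t)=\prod_{[0,t]}(1-d\hat A_n). \tag{1.1}$$
We take (1.1) as the definition, with $d\hat A_n=d\alpha$ where $c=Y=0$. The prior guess is $S_\alpha=\prod(1-d\alpha)$. The Dirichlet prior with total mass $M>0$ is the case $c(t)=MS_\alpha(t-)$. For $c\equiv0$ we write $\tilde S_n$ in place of $\hat S_n$; on $[0,\tau_n]$ this is the Kaplan–Meier estimator. Throughout we assume:

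(A1) $S_0(t)>0$ for all $t$, and $\mu_0=EX_1<\infty$.

(A2) $G(t)<1$ for all finite $t$.

(A3) $c$ is Borel and $0\le c\le K$ for some constant $K$.

(A4) $S_\alpha(0)=1$, $S_\alpha(t)>0$ for all $t$, and $\int_0^\infty S_\alpha<\infty$.

The phrase "every $G$" means every $G$ satisfying (A2). Let $m(t)=\int_t^\infty S_\alpha/S_\alpha(t)$ be the mean residual life of the prior guess. The Bayes estimator (posterior mean) of the mean life is
$$\hat\mu_n=\int_0^\infty\hat S_n(t)\,dt=\int_0^{\tau_n}\hat S_n(t)\,dt+W_n,\qquad W_n=\hat S_n(\tau_n)m(\tau_n). \tag{1.2}$$

Susarla and Van Ryzin (1978) proved mean square and almost sure consistency of $\hat S_n(t)$ for Dirichlet priors. Hong and Jung (1998) considered beta processes under (A3), with no continuity assumption. They deduce almost sure consistency from mean square consistency by regarding the Bayes estimator as a martingale in $n$. That martingale property holds under the joint law of parameter and data, as in Doob (1949), and not under a fixed $F_0$. At a fixed $t$ with $P(T_1\ge t)>0$ their conclusion is still correct, by the Glivenko–Cantelli theorem. This raises a question: *in this model, does mean square consistency of a Bayes estimator force almost sure consistency, and if not, what does?* We answer it for the mean life.

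The posterior consistency theorems of Kim and Lee (2001) and of Bladt and González Cázares (2025) are proved on compact intervals and do not control (1.2). Susarla and Van Ryzin (1980) estimate the mean by a truncated integral. Gill (1983) and Stute and Wang (1993) treat Kaplan–Meier integrals, which stop at $\tau_n$. For uncensored data, von Rohrscheidt and Wichelhaus (2017, section 4) study consistency of the mean of a beta-Stacy process under moment conditions and a lower bound on the precision. We know of no earlier necessary and sufficient condition for (1.2). The difficulty lies entirely in $W_n$.

**Definition 1.1.** A *chain* is a sequence $t_1<t_2<\cdots\to\infty$ with $S_0(t_k)m(t_{k+1})\ge1$ for all $k$. *Condition* $(\Sigma)$ holds if $\sum_kS_0(t_k)m(t_k)<\infty$ for every chain.

Our results are as follows.

1. For a Dirichlet prior, $\hat\mu_n$ is consistent in mean for every $G$ if and only if $S_0(t)m(t)\to0$ (theorem 2.6). It is almost surely consistent for every $G$ if and only if $(\Sigma)$ holds (theorem 3.4).

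2. If $\alpha=A_0$, then $\hat\mu_n$ is unbiased and consistent in mean (theorem 2.7). It is almost surely consistent for every $c$ and $G$ if
$$E\Big[\frac{X_1\log X_1}{\log\log X_1};\ X_1>e^e\Big]<\infty. \tag{1.3}$$
For every continuous $F_0$, condition (1.3) is also necessary (theorem 3.6).

3. Let $F_0$ be continuous, $\alpha=A_0$, $c\equiv\kappa$, $1-G=S_0^\beta$ and $p=(1+\kappa)(1+\beta)>1$. Then $\hat\mu_n$ is consistent in $L^q$ for $1\le q<p$ (theorem 2.7). It is almost surely consistent if and only if
$$\int_0^\infty\Big(\int_t^\infty S_0\Big)^p\,dA_0(t)<\infty \tag{1.4}$$
(theorem 3.7). So the first part of the question has a negative answer (corollary 3.8).

4. A given prior is consistent at every $F_0$ and $G$ if and only if $m(t)=O(t)$ (theorem 3.1).

All of these concern the posterior mean; we do not study concentration of the posterior distribution. Section 2 deals with convergence in mean and section 3 with almost sure convergence. The letter $\gamma$ denotes positive finite constants, which may change from line to line.

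## 2. Mean consistency

We use the fact that under (A1) and (A2) the Kaplan–Meier estimator converges almost surely to $S_0(t)$ at each $t$, whether or not $F_0$ and $G$ are continuous (Shorack and Wellner (1986), section 7.3).

**Lemma 2.1.** *(a) For each $t$, $\hat S_n(t)\to S_0(t)$ a.s.*

*(b) If $0\le k<r$ are integers and $Z(s)\ge r$ for all $s\le t$, then*
$$\hat S_n(t)\le(K+r)\prod_{s\le t}\frac{Z(s)-k}{Y(s)-k}.$$

*(c) For a Dirichlet prior, $\tilde S_n/(1+M)\le\hat S_n\le(1+M)\tilde S_n+MS_\alpha$.*

*Proof.* (a) The difference $|\hat S_n(t)-\tilde S_n(t)|$ is at most the total variation on $[0,t]$ of the difference of the two hazards. This is at most $K\alpha(t)/Y(t)+Kn/Y(t)^2$, which tends to $0$ a.s.

(b) The function $g(y)=(K+y)/(y-k)$ is nonincreasing on $[r,\infty)$, with values in $[1,K+r]$. We have
$$\hat S_n(t)\le\prod_{s\le t}\frac{K+Z}{K+Y}=\prod_{s\le t}\frac{Z-k}{Y-k}\prod_{s\le t}\frac{g(Z)}{g(Y)} .$$
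Since $Y(s')\le Z(s)$ for $s'>s$, the last product telescopes to at most $K+r$.

(c) Beyond $\tau_n$ all three functions are proportional to $S_\alpha$, so let $t\le\tau_n$. If $Z(t)=0$, then $\tilde S_n(t)=0$, and the factor of $\hat S_n$ at $t$ is at most $MS_\alpha(t)$. If $Z(t)\ge1$, the upper bound follows from (b). In that case
$$1-d\hat A_n\ge\Big(1-\frac{dN}Y\Big)\Big(1-\frac{c\,d\alpha}{1+c}\Big)\quad\text{on }[0,t].$$
The product-integral of the last factor is $(1+MS_\alpha(t))/(1+M)$, which gives the lower bound. ∎

The next lemma rests on the redistribution to the right of Efron (1967). It is a version of the combinatorial and reverse supermartingale arguments of Mauro (1985), Stute and Wang (1993), and Bose and Sen (1999).

Let $\mathcal S_n$ be the σ-field of events in the sequence $(T_i,\delta_i)_{i\ge1}$ that are invariant under permutations of its first $n$ terms. Let $D_r(t)$ be the event that, in this infinite sequence, there is no time $s\le t$ at which one of the $r$ lowest-indexed individuals at risk is observed to fail.

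**Lemma 2.2.** *We have $P(D_r(t))\le S_0(t)^r$, and*
$$\hat S_n(t)^r\le(K+r)^rP(D_r(t)\mid\mathcal S_n)\quad\text{on }\{Y(t+)\ge r\}. \tag{2.1}$$
*Consequently, for $u>0$,*
$$P\Big(\sup_{n:\,Y(t+)\ge r}\hat S_n(t)>uS_0(t)\Big)\le\Big(\frac{K+r}{u}\Big)^r. \tag{2.2}$$

*Proof.* On $\{Y(t+)\ge r\}$ the event $D_r(t)$ involves only the first $n$ observations. Given $\mathcal S_n$, these are in uniformly random order.

At a failure time $s$, the first $r$ of the $Y(s)$ individuals at risk must be among the $Z(s)$ who do not fail. This has probability $\binom{Z(s)}r/\binom{Y(s)}r$. It is independent of the relative order of those $Z(s)$ individuals, and that order decides all later requirements. Hence, on $\{Y(t+)\ge r\}$,
$$P(D_r(t)\mid\mathcal S_n)=\prod_{k=0}^{r-1}\prod_{s\le t}\frac{Z(s)-k}{Y(s)-k}\le\tilde S_n(t)^r.$$
Taking expectations and letting $n\to\infty$ gives $P(D_r(t))\le S_0(t)^r$. Lemma 2.1(b) gives (2.1). Doob's maximal inequality for the reverse martingale $P(D_r(t)\mid\mathcal S_n)$ gives (2.2). ∎

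**Lemma 2.3.** *We have $\hat\mu_n-\mu_0-W_n\to0$ a.s. and in $L^1$, and $\tau_n\hat S_n(\tau_n)\to0$ a.s.*

*Proof.* Put $V_a=\int_a^\infty1_{D_1(t)}\,dt$, so that $EV_a\le\int_a^\infty S_0$. By (2.1),
$$\int_a^\infty\hat S_n(t)1_{\{t<\tau_n\}}\,dt\le(K+1)E(V_a\mid\mathcal S_n).$$
By reverse martingale convergence and the Hewitt–Savage law, the right side tends to $(K+1)EV_a$ a.s. and in $L^1$. On $[0,a]$ use lemma 2.1(a) and bounded convergence. Letting $a\to\infty$ proves the first claim. The second follows because $\tau_n\hat S_n(\tau_n)\le2\int_a^{\tau_n}\hat S_n$ when $\tau_n\ge2a$. ∎

Since $W_n\ge0$, consistency of $\hat\mu_n$ in probability, in mean or almost surely is equivalent to $W_n\to0$ in the same sense.

**Lemma 2.4.** *Fix $F_0,c,\alpha$ and a sequence $0<t_1<t_2<\cdots\to\infty$. There are integers $n_k\uparrow\infty$ and a law $G$ on $\{t_k\}$ with $0<P(C_1>t_k\mid C_1\ge t_k)\le2^{-k}$ such that, a.s. for all large $k$,*
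$$\tau_{n_k}=t_k\quad\text{and}\quad\inf_{n\ge n_k}\hat S_n(t_k)\ge S_0(t_k)/2. \tag{2.3}$$

*Proof.* Write $g_k=P(C_1>t_k\mid C_1\ge t_k)$. The law of the sequence $(\hat S_n(t_k),Y(t_k))_{n\ge1}$ depends on $G$ only through $g_1,\dots,g_{k-1}$. Suppose these have been chosen. By lemma 2.1(a) we can choose $n_k>n_{k-1}$ so that, with probability at least $1-2^{-k}$, both $\tau_{n_k}\ge t_k$ and the inequality in (2.3) hold. Set $g_k=2^{-k}/n_k$. Then $P(\tau_{n_k}>t_k)\le2^{-k}$, and the Borel–Cantelli lemma applies. ∎

Call the model *standard* if $S_0(x)=e^{-x}$ and $\alpha(x)=x$, with $G$ and $c$ subject only to (A2) and (A3). In a standard model put $R_n(x)=e^x\hat S_n(x)$. This process is constant for $x\ge\tau_n$, and $R_n$ denotes its final value. As in Gill (1983) for the Kaplan–Meier estimator,
$$dR_n(x)=-R_n(x-)\,\frac{dN(x)-Y(x)\,dx}{c(x)+Y(x)},$$
with $0/0=0$. Since $R_n(x)\le e^x$, the process is a martingale in $x$. Therefore
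$$ER_n(x)=1,\qquad ER_n\le1. \tag{2.4}$$

For a general $F_0$ put
$$\lambda=-\log S_0,\qquad \lambda^{-1}(x)=\inf\{t:\lambda(t)\ge x\},\qquad \Phi(x)=\int_{\lambda^{-1}(x)}^\infty S_0(t)\,dt .$$
Realize $X_i=\lambda^{-1}(X_i')$ with $X_i'$ standard exponential, and set
$$C_i'=\lambda(C_i),\qquad c'(x)=c(\lambda^{-1}(x))\exp\{\lambda(\lambda^{-1}(x)-)-x\}\le K .$$
The primed quantities form a standard model, which we call the *associated* one. In statements about a general $F_0$, the symbols $R_n(\cdot)$ and $R_n$ refer to it.

**Lemma 2.5.** *(a) If $\alpha=A_0$, then a.s. $\hat S_n(t)=S_0(t)R_n(\lambda(t))$ for all $t$, and*
$$W_n\le R_n\Phi(\tau_n'). \tag{2.5}$$
*Equality holds in (2.5) if $F_0$ is continuous and $G$ is a continuous function of $A_0$.*

*(b) Let $c\equiv0$ and let $\alpha$ be arbitrary. On $\{\tilde S_n(\tau_n)>0\}$ we have a.s. $\tau_n'=\lambda(\tau_n)$ and $\tilde S_n(\tau_n)=S_0(\tau_n)R_n$.*

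*Proof.* We have $X_i\le t$ if and only if $X_i'\le\lambda(t)$. Hence $\delta_i'=\delta_i$ and $T_i'\le\lambda(T_i)$, with equality when $\delta_i=0$.

Let $s$ be an atom of $F_0$. Inside the interval $(\lambda(s-),\lambda(s)]$ there is no primed censoring, and $c'dx=-dc'$. So $c'dx+dN'=-d(c'+Y')$ there, and the primed product-integral over the interval telescopes to
$$\frac{c(s)(1-\Delta A_0(s))+Z(s)}{c(s)+Y(s)}=1-\Delta\hat A_n(s).$$
If $c(s)=Y(s)=0$, both factors equal $1-\Delta A_0(s)$ by convention.

Outside these intervals, $Y'=Y\circ\lambda^{-1}$ and $c'=c\circ\lambda^{-1}$. There $\lambda^{-1}$ carries $dx$ to the continuous part of $dA_0$, and carries primed failures to unprimed ones. This proves the identity in (a).

For $t\ge\tau_n$ we have $\lambda(t)\ge\tau_n'$. Thus $W_n=R_n\int_{\tau_n}^\infty S_0$ and $\tau_n\ge\lambda^{-1}(\tau_n')$, which gives (2.5). Under the continuity assumptions, $\tau_n=\lambda^{-1}(\tau_n')$ a.s.

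In (b) some observation is censored at $\tau_n$, so $\tau_n'=\lambda(\tau_n)$. Since $\tilde S_n(\tau_n)$ does not depend on $\alpha$, (a) applies. ∎

Put $\tilde W_n=\tilde S_n(\tau_n)m(\tau_n)$. For a Dirichlet prior, lemma 2.1(c) gives
$$\frac{\tilde W_n}{1+M}\le W_n\le(1+M)\tilde W_n+M\int_{\tau_n}^\infty S_\alpha . \tag{2.6}$$
The last term tends to $0$ a.s. and in $L^1$.

**Theorem 2.6.** *Assume (A1) and (A4), and let the prior be Dirichlet. The following are equivalent:*

*(i) $S_0(t)m(t)\to0$ as $t\to\infty$;*

*(ii) $E|\hat\mu_n-\mu_0|\to0$ for every $G$;*

*(iii) $\hat\mu_n\to\mu_0$ in probability for every $G$.*

*Proof.* By lemma 2.5(b) and (2.4), for every $a$,
$$E\tilde W_n\le P(\tau_n\le a)\,\frac{m(0)}{S_\alpha(a)}+\sup_{t>a}S_0(t)m(t).$$
With (2.6) and lemma 2.3, this shows that (i) implies (ii). Clearly (ii) implies (iii). If $S_0(t_k)m(t_k)\ge\varepsilon$ along some $t_k\uparrow\infty$, lemma 2.4 gives a $G$ under which $W_{n_k}\ge\varepsilon/2$ eventually a.s. Then (iii) fails. ∎

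The following special case uses the proportional censoring of Koziol and Green (1976).

(P) $F_0$ is continuous, $\alpha=A_0$, and $1-G=S_0^\beta$ with $\beta\ge0$. Either $c$ is a constant $\kappa\ge0$, or the prior is Dirichlet and we set $\kappa=0$. Moreover $p=(1+\kappa)(1+\beta)>1$.

The value $\beta=0$ means that there is no censoring.

**Theorem 2.7.** *Assume (A1)–(A3) and $\alpha=A_0$. Then $E\hat\mu_n=\mu_0$ and $E|\hat\mu_n-\mu_0|\to0$. Under (P), $E|\hat\mu_n-\mu_0|^q\to0$ for $1\le q<p$.*

*Proof.* Lemma 2.5(a) and (2.4) give $E\hat S_n(t)=S_0(t)$, and so $E\hat\mu_n=\mu_0$. Lemma 2.3 then gives $EW_n\to0$, which proves convergence in mean.

Assume (P) with $c\equiv\kappa$, and put $\theta=1/(1+\beta)$. In the associated model the time spent with $y$ individuals at risk is $\theta\zeta_y/y$. It ends with a failure if $\delta_{[y]}=1$. Here the $\zeta_y$ are standard exponential, the $\delta_{[y]}$ are Bernoulli$(\theta)$, and all are independent. Thus
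$$R_n=\xi_1\cdots\xi_n,\qquad \xi_y=e^{\theta\zeta_y/(\kappa+y)}\Big(1-\frac{\delta_{[y]}}{\kappa+y}\Big), \tag{2.7}$$
and for $0<q<(\kappa+y)/\theta$,
$$E\xi_y^q=\frac{1-\theta+\theta\,(1-1/(\kappa+y))^q}{1-q\theta/(\kappa+y)}=1+O(y^{-2}).$$
In particular $E\xi_y=1$, so the martingale $R_n(\cdot)$ is closed by $R_n$. By Jensen's inequality,
$$\sup_{n,t}E\{\hat S_n(t)/S_0(t)\}^q<\infty\qquad(1\le q<p).$$
By lemma 2.1(c) the same bound holds for Dirichlet priors. Using it with a slightly larger exponent, lemma 2.1(a) gives $\|\hat S_n(t)/S_0(t)-1\|_q\to0$ for each $t$. Finally, by Minkowski's inequality and dominated convergence,
$$\|\hat\mu_n-\mu_0\|_q\le\int_0^\infty S_0(t)\,\|\hat S_n(t)/S_0(t)-1\|_q\,dt\to0. \qquad ∎$$

## 3. Almost sure consistency.

We begin with the priors that are consistent at every distribution.

**Theorem 3.1.** *Assume (A3) and (A4). If $m(t)=O(t)$ as $t\to\infty$, then $\hat\mu_n\to\mu_0$ a.s. for all $F_0$ and $G$ satisfying (A1) and (A2). Otherwise there are such $F_0$ and $G$ for which even convergence in probability fails.*

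*Proof.* The first claim follows from lemma 2.3. For the second, choose $1\le t_k\uparrow\infty$ with $m(t_k)\ge2^kt_k$. Let $F_0$ put mass proportional to $1/m(t_k)$ at $2t_k$. Then (A1) holds and $S_0(t_k)m(t_k)\ge1$. Lemma 2.4 gives a $G$ under which $W_{n_k}\ge1/2$ eventually a.s. ∎

Let $\mathcal H_t$ be the σ-field generated by $(T_j\wedge t,\,1_{\{T_j>t\}},\,\delta_j1_{\{T_j\le t\}})$, $j\ge1$. The observations with $T_j>t$, listed in order of their indices, are i.i.d. with the conditional law given $T_1>t$. They are independent of $\mathcal H_t$.

Consider a standard model and fix an integer $r\ge2$. For integers $i\ge1$ put
$$U_i=\sup\{e^i\hat S_n(i-1):\ n\text{ such that }Y((i-1)+)\ge r\}.$$
By (2.2),
$$P(U_i>u)\le\gamma u^{-r}\quad\text{uniformly in } i. \tag{3.1}$$
Let $L_{i,0}=1$. For $k\ge1$ let $L_{i,k}=e^{\tau-i}\prod_{(i,\tau]}(1-d\hat A)$, where $\hat A$ is computed by (1.1) from the first $k$ observations that exceed $i$, and $\tau$ is the largest of them. These $k$ observations are independent of $U_i$.

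If the $r$th largest of $T_1,\dots,T_n$ lies in $(i-1,i]$, then $k=Y(i+)$ is less than $r$, and
$$R_n\le U_iL_{i,k}. \tag{3.2}$$
This index $i$ tends to infinity with $n$ a.s.

Put $w=c/(1+c)$ and $\Gamma(x)=\int_0^xw$. A single observation $(x,\delta)$ beyond $y$ contributes the factor
$$L_y(x,\delta)=\exp\{x-y-\Gamma(x)+\Gamma(y)\}\,w(x)^\delta,\qquad 0^0=1. \tag{3.3}$$

The next lemma is the main estimate. Its hypothesis involves neither $c$ nor $G$.

**Lemma 3.2.** *Let $\psi:(0,\infty)\to[0,e^{-2}]$ be Borel and put $\ell=-\log\psi$. Suppose that an integrable function $\eta\ge0$ on $(0,\infty)$ satisfies*
$$\eta(y)\ge\psi(x)/\ell(x)\quad\text{whenever }\psi(x)>0\text{ and }\max(0,x-\ell(x))<y<x. \tag{3.4}$$
*Then $R_n\psi(\tau_n)\to0$ a.s. in every standard model.*

When $\psi$ is nonincreasing and $\psi/\ell$ is integrable, one may take $\eta=\psi/\ell$.

*Proof.* Take $r=2$. Let $(T^{(i)},\delta^{(i)})$ be the first observation exceeding $i$, and let $\psi_i=\sup_{(i-1,i]}\psi$. By (3.1), (3.2), independence and the Borel–Cantelli lemma, it suffices to show that $\sum\psi_i^2<\infty$ and
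$$J:=\sum_{i\ge1}E\min\big\{1,\ L_i(T^{(i)},\delta^{(i)})^2\,\psi(T^{(i)})^2\big\}<\infty .$$
Since $\psi^{3/2}\le\psi/\ell$, (3.4) gives $\psi_i^{3/2}\le\int_{i-2}^i\eta$ for $i\ge2$. This settles the first series.

For $J$ we change the measure. Define
$$Q(dx,1)=e^{-\Gamma(x)}w(x)(1-G(x))\,dx,\qquad Q(dx,0)=e^{-\Gamma(x)}\,dG(x),$$
and $\bar Q(y)=e^{-\Gamma(y)}(1-G(y))$. The function $\bar Q$ is nonincreasing, and $Q\{x>y\}\le\bar Q(y)$. By (3.3), the law of $(T^{(i)},\delta^{(i)})$ multiplied by $L_i$ is the restriction of $Q/\bar Q(i)$ to $\{x>i\}$.

Write $\min(1,v^2)=v\chi(v)$, where $\chi(v)=\min(v,1/v)$ and $\chi(0)=0$. Then
$$J=\int\psi(x)\sum_{1\le i<x}\frac{\chi(L_i(x,\delta)\psi(x))}{\bar Q(i)}\,dQ .$$
For $x$ with $\psi(x)>0$, split the inner sum at $z=x-\ell(x)/2$.

*Terms with $i\ge z$.* Here $L_i\psi\le e^{\ell/2}\psi=\psi^{1/2}$. Since $\ell\ge2$, we have $(i-1,i)\subset(x-\ell,x)$. Hence
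$$\psi\,\chi(L_i\psi)\le\psi^{3/2}\le\int_{i-1}^i\eta .$$
Integrating with respect to $Q/\bar Q(i)$ over $x>i$ and summing over $i$, these terms contribute at most $\int\eta$.

*Terms with $i<z$.* Here $1/\bar Q(i)\le e^{\Gamma(i)-\Gamma(z)}/\bar Q(z)$. We claim that
$$\sum_{1\le i<z}e^{\Gamma(i)-\Gamma(z)}\chi(L_i\psi)\le8. \tag{3.5}$$
Put $d_i=\Gamma(i)-\Gamma(i-1)\in[0,1]$, so that $L_{i-1}=e^{1-d_i}L_i$. Both factors in each term of (3.5) are at most $1$. Run through the indices in decreasing order.

- Along the indices with $d_i\ge1/2$, the first factor is multiplied by at most $e^{-1/2}$ at each step. These terms sum to at most $(1-e^{-1/2})^{-1}$.
- Along the indices with $d_i<1/2$, the argument of $\chi$ is multiplied by at least $e^{1/2}$ at each step. These terms sum to at most $2(1-e^{-1/2})^{-1}$.

This proves (3.5). By (3.4) we also have $\psi(x)\le2\int_z^x\eta$, and therefore
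$$\frac{\psi(x)}{\bar Q(z)}\le2\int_0^x\frac{\eta(y)}{\bar Q(y)}\,dy .$$
By Fubini's theorem, the terms with $i<z$ contribute at most $16\int\eta$. Hence $J\le17\int\eta<\infty$. ∎

A covering argument of Vitali type connects (3.4) with condition $(\Sigma)$.

**Lemma 3.3.** *If $(\Sigma)$ holds, then for some $t_0$ the function*
$$\psi(x)=\sup\{S_0(t)m(t):\ t\ge t_0,\ \lambda(t)=x\},\qquad\sup\emptyset=0,$$
*satisfies the hypotheses of lemma 3.2.*

*Proof.* First, $S_0m\to0$. Otherwise $S_0m\ge\varepsilon$ along a sequence tending to infinity. Then $m\to\infty$ along it, and a sparse subsequence is a chain with divergent sum.

So for large $t$ the open interval $I_t=(\log m(t),\lambda(t))$ has length $|I_t|\ge2$. Give it the weight $e^{-|I_t|}=S_0(t)m(t)$. For $s<t$, the intervals $I_s$ and $I_t$ are disjoint if and only if $S_0(s)m(t)\ge1$.

We claim that for some $t_0$ every finite disjoint family of intervals $I_t$, $t\ge t_0$, has total weight at most $2$. If not, then beyond every point $a$ there are $s_1<\dots<s_j$ whose intervals are disjoint and have total weight greater than $2$. Discard $s_1$. The remaining weight exceeds $1$, and $S_0(a)m(s_2)\ge1$. Concatenating such blocks gives a chain with divergent sum, contrary to $(\Sigma)$.

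Put $h(l)=e^{-l}/l$ and $\eta=\sup_{t\ge t_0}h(|I_t|)1_{I_t}$. Then (3.4) holds. The function $\psi$ is Borel, because $\lambda^{-1}(x)$ is the only possible solution of $\lambda(t)=x$ for all but countably many $x$. Since the intervals are open, $\eta$ is the supremum of a countable subfamily. It therefore suffices to bound the integral of the maximum over a finite subfamily.

From such a family select disjoint intervals greedily, shortest first. Every $I$ in the family meets a selected $I'$ with $|I'|\le|I|$. For $y\in I$ we then have
$$h(|I|)\le h\big(\max\{|I'|,\operatorname{dist}(y,I')\}\big).$$
The integral of the right side over all $y$ is
$$3e^{-|I'|}+2\int_{|I'|}^\infty h\le4e^{-|I'|}.$$
Summing over the selected intervals gives $\int\eta\le8$. ∎

**Theorem 3.4.** *Assume (A1) and (A4), and let the prior be Dirichlet. If $(\Sigma)$ holds, then $\hat\mu_n\to\mu_0$ a.s. for every $G$. If $(\Sigma)$ fails, there is a $G$ satisfying (A2) such that $\limsup\hat\mu_n=\infty$ a.s., whatever the total mass $M$.*

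*Proof.* By (2.6) and lemma 2.3 it suffices to study $\tilde W_n$. Assume $(\Sigma)$ and take $\psi$ from lemma 3.3. Once $\tau_n\ge t_0$, lemma 2.5(b) gives $\tilde W_n\le R_n\psi(\tau_n')$. This tends to $0$ a.s. by lemma 3.2.

Now let $(t_k)$ be a chain with $\sum a_k=\infty$, where $a_k=S_0(t_k)m(t_k)$. After passing to a subsequence we may also assume that
$$b_k:=S_0(t_{k-1})m(t_k)\to\infty .$$
Indeed, if $a_k\not\to0$, a sparse subsequence will do. If $a_k\to0$, the chain property gives $S_0(t_{k-2})m(t_k)\ge1/a_{k-1}$, and we keep either the even or the odd terms.

Take $G$ from lemma 2.4 with $c\equiv0$. Among the individuals with $T_j>t_{k-1}$, let the first with $X_j>t_k$ have index $j_k$ and rank $\nu_k$. There is no censoring in $(t_{k-1},t_k)$, so $\nu_k$ is geometric with success probability
$$\pi_k=S_0(t_k)/S_0(t_{k-1})=a_k/b_k .$$
Also, $\nu_k$ is $\mathcal H_{t_k}$-measurable and independent of $\mathcal H_{t_{k-1}}$. Hence the $\nu_k$ are independent.

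Almost surely, for all large $k$, we have $j_k>n_{k-1}$ by (2.3), and $C_{j_k}=t_k$ by the Borel–Cantelli lemma. In the sample of size $j_k$, exactly $\nu_k$ individuals pass $t_{k-1}$. All but one of them are observed to fail by time $t_k$, and the remaining one is censored at $t_k$. Therefore
$$\tilde W_{j_k}=\frac{\tilde S_{j_k}(t_{k-1})\,m(t_k)}{\nu_k}\ge\frac{b_k}{2\nu_k}.$$
For fixed $u>0$ and large $k$,
$$P(\nu_k\le b_k/u)\ge1-e^{-\pi_k\lfloor b_k/u\rfloor}\ge1-e^{-a_k/(2u)} .$$
These probabilities have an infinite sum. The second Borel–Cantelli lemma gives $\limsup\tilde W_n\ge u/2$ a.s., and $u$ is arbitrary. ∎

The conditions of theorems 2.6 and 3.4 differ even for light tails. Let $S_0(t)=e^{-t}$, $t_1=1$ and $t_{k+1}=t_k+e^{t_k}/k$. Let $S_\alpha=1$ on $[0,1)$ and $S_\alpha=\exp(-t_{k+1}^2)$ on $[t_k,t_{k+1})$. Then $m(t_k)\sim e^{t_k}/k$, and $m$ decreases on each $[t_k,t_{k+1})$. So $S_0m\to0$, but a tail of $(t_k)$ is a chain with divergent sum.

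We turn to priors centered at the truth. The next lemma gives divergence under continuous censoring, or with no censoring at all.

**Lemma 3.5.** *Consider a standard model with $G$ continuous on $[0,\infty)$ and $G(0)=0$, and let $\Psi\ge0$ be Borel. Let $f>0$ be nonincreasing with $\int^\infty f=\infty$. Suppose that for each $u>0$ there is $\gamma_u>0$ such that*
$$P\big(L_y(T_1,\delta_1)\Psi(T_1)>u\mid T_1>y\big)\ge\gamma_uf(y)\quad\text{for all large }y. \tag{3.6}$$
*Then $\limsup R_n\Psi(\tau_n)=\infty$ a.s.*

*Proof.* Put $V(x)=Y(x+)/\{(1+Y(x+))R_n(x)\}$ for $x<\tau_n$, and $V(x)=0$ for $x\ge\tau_n$. While $k$ individuals are at risk, $V$ decays at relative rate $k/(c+k)$. Failures occur at rate $k$. For $k\ge2$ a failure multiplies $V$ by
$$\frac{c+k}{c+k-1}\Big(1-\frac1{k^2}\Big)\le1+\frac1{c+k},$$
and for $k=1$ it sends $V$ to $0$. Censoring only decreases $V$. So $V$ is a nonnegative supermartingale with $V(0)\le1$. By the maximal inequality, $P(R_n(\tau_n-)<\varepsilon)\le2\varepsilon$.

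Let $\bar H(y)=P(T_1>y)$ and
$$B_n=\{R_n(\tau_n-)\ge\varepsilon,\ n\bar H(\tau_n)\ge\varepsilon\}.$$
Then $P(B_n^c)\le3\varepsilon$. Since $\bar H(y)\le e^{-y}$, on $B_n$ we have $\tau_n\le2\log n$ for large $n$.

The weights $f_n=f(2\log n)/n$, taken for large $n$, have an infinite sum. The $f_n$-weighted averages of $1_{B_n^c}$ have mean at most $3\varepsilon$. They tend to $1$ outside the event $\Omega_\varepsilon=\{\sum f_n1_{B_n}=\infty\}$. By Fatou's lemma, $P(\Omega_\varepsilon)\ge1-3\varepsilon$.

Let $E_{n+1}$ be the event that $T_{n+1}>\tau_n$ and $L_{\tau_n}(T_{n+1},\delta_{n+1})\Psi(T_{n+1})>u$. On $B_n$, once $n$ and $\tau_n$ are large, its conditional probability given the first $n$ observations is at least $\gamma_u\varepsilon f_n$. By Lévy's conditional Borel–Cantelli lemma, $B_n\cap E_{n+1}$ occurs infinitely often a.s. on $\Omega_\varepsilon$.

On $E_{n+1}$ the new observation is at risk throughout $[0,\tau_n]$. It therefore does not decrease $\hat S$ before $\tau_n$, and it makes the factor at $\tau_n$ at least $1/2$. Hence
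$$R_{n+1}\Psi(\tau_{n+1})\ge\varepsilon u/2\quad\text{on }B_n\cap E_{n+1}.$$
Let $u\to\infty$ through the integers, and then let $\varepsilon\to0$. ∎

We apply this lemma with $\Psi(x)=\max\{\Phi(x),x^{-2}\}$. Lemma 3.2 gives $R_n/\tau_n'^2\to0$ a.s. Thus the conclusion for $\Psi$ implies
$$\limsup R_n\Phi(\tau_n')=\infty\quad\text{a.s.} \tag{3.7}$$

**Theorem 3.6.** *Assume (A1) and $\alpha=A_0$. If (1.3) holds, then $\hat\mu_n\to\mu_0$ a.s. for every $c$ satisfying (A3) and every $G$. If $F_0$ is continuous and (1.3) fails, then $\limsup\hat\mu_n=\infty$ a.s. in each of the following cases:*

*(i) there is no censoring, and $c=1/\log(e+A_0)$;*

*(ii) the prior is Dirichlet with any total mass, and $1-G(t)=\exp\{-\int_0^{A_0(t)}dx/\log(e+x)\}$.*

*Proof.* We first show that (1.3) is equivalent to
$$\int^\infty\frac{\Phi(x)}{\log x}\,dx<\infty. \tag{3.8}$$
Put $g(x)=x/\log x$. By Fubini's theorem, (3.8) is equivalent to $\int^\infty S_0(t)g(\lambda(t))\,dt<\infty$. Since $tS_0(t)\to0$, we have $\lambda(t)\ge\log t$ for large $t$. Where $\lambda(t)>3\log t$, the integrand is eventually at most $t^{-2}$. Elsewhere $g(\lambda(t))$ is comparable to $g(\log t)$. So (3.8) is equivalent to $\int^\infty S_0(t)g(\log t)\,dt<\infty$, which is (1.3).

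Assume (3.8). Since $\Phi$ is nonincreasing, $\Phi(x)\le x^{-1/2}$ for large $x$. Thus $\psi=\min(\Phi,e^{-2})$ is nonincreasing and satisfies $\psi/\ell\le2\Phi/\log x$ for large $x$. Lemma 3.2 and (2.5) give $W_n\to0$ a.s.

Now let $F_0$ be continuous and let (3.8) fail. In case (ii), (2.6) allows us to take $c\equiv0$. In both cases equality holds in (2.5), so it suffices to prove (3.7). We verify (3.6) in the associated model, dropping the primes, with
$$f(y)=\Psi(2y)/\log y .$$
Fix $b>0$. Since $\Psi(2y)\ge(2y)^{-2}$ and $\Psi(2y)\to0$, both values of $v$ below satisfy $1<v+1\le3\log y\le y$ for large $y$.

(i) Take $v=\log\{b\log y/\Psi(2y)\}$. Given $T_1>y$, the event $\{y+v<T_1\le y+v+1\}$ has probability $(1-e^{-1})f(y)/b$. On this event,
$$\Gamma(T_1)-\Gamma(y)\le3,\qquad w(T_1)\ge\frac1{2\log y},\qquad\Psi(T_1)\ge\Psi(2y).$$
Hence $L_y\Psi(T_1)\ge b/(2e^3)$.

(ii) Take $v=\log\{b/\Psi(2y)\}$. Given $T_1>y$, the event $\{y+v<T_1\le y+v+1,\ \delta_1=0\}$ has probability at least
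$$\frac{e^{-v-4}}{2\log y}=\frac{f(y)}{2e^4b}.$$
On this event $L_y\Psi(T_1)\ge b$.

Since $b$ is arbitrary, (3.6) holds in both cases. ∎

**Theorem 3.7.** *Assume (A1) and (P). If (1.4) holds, then $\hat\mu_n\to\mu_0$ a.s. Otherwise $\limsup\hat\mu_n=\infty$ a.s.*

*Proof.* By (2.6) we may take $c\equiv\kappa$. Then $W_n=R_n\Phi(\tau_n')$, and (1.4) states that $\int_0^\infty\Phi^p<\infty$.

Suppose this integral is finite, and take an integer $r>p$. By (3.1), $\sup_iEU_i^p<\infty$. By lack of memory, $L_{i,k}$ is distributed as $\xi_1\cdots\xi_k$ in (2.7). Moreover $P(\xi_1>u)\le u^{-p}$ for all $u>0$, and $E\xi_y^p<\infty$ for $y\ge2$. Conditioning on $U_i,\xi_2,\dots,\xi_k$, or using Markov's inequality if $k=0$, we obtain
$$P\big(U_iL_{i,k}\Phi(i-1)>\varepsilon\big)\le\gamma\,\varepsilon^{-p}\Phi(i-1)^p\qquad(0\le k<r).$$
The right side is summable in $i$. By (3.2) and the Borel–Cantelli lemma, $W_n\to0$ a.s.

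Suppose the integral is infinite. In the associated model take $v=(1+\kappa)\log\{b/\Psi(2y)\}$, so that $1<v+1\le y$ for large $y$. Consider the event $\{y+v<T_1\le y+v+1\}$. If $\kappa=0$, intersect it with $\{\delta_1=0\}$; in that case $\beta>0$. Given $T_1>y$, the event has probability
$$\gamma e^{-(1+\beta)v}=\gamma\{\Psi(2y)/b\}^p .$$
By (3.3), on this event $L_y\Psi(T_1)$ is at least $b\kappa/(1+\kappa)$ if $\kappa>0$, and at least $b$ if $\kappa=0$. Lemma 3.5 with $f(y)=\Psi(2y)^p$ gives (3.7). ∎

**Corollary 3.8.** *Let $F_0$ be continuous, with $S_0(t)=\{t\log t\,(\log\log t)^2\}^{-1}$ for large $t$, and let $\alpha=A_0$. Suppose either that $c\equiv2$ and there is no censoring, or that the prior is Dirichlet and $1-G=S_0^2$. Then*
$$E\hat\mu_n=\mu_0,\qquad E(\hat\mu_n-\mu_0)^2\to0,\qquad\limsup_{n\to\infty}\hat\mu_n=\infty\ \text{ a.s.}$$

*Proof.* In both cases (P) holds with $p=3$. For large $t$ we have $\int_t^\infty S_0=1/\log\log t$ and $dA_0(t)\ge dt/t$. Hence (A1) holds and (1.4) fails. Apply theorems 2.7 and 3.7. ∎
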